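# The Optimal Time Exponent of Exact and Approximate Semijoin Inference under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the time needed to infer a semijoin $R\ltimes_\theta P$ from tuples of $R$ labeled as positive or negative. Bonifati, Ciucanu, and Staworko proved that checking the consistency of the labels is NP-complete. They suggested heuristics and positive-only samples as possible ways around this obstacle.

Let $n$ and $m$ be the arities of $R$ and $P$. We first show that it suffices to try $(n+1)^m$ predicates. Our main result is that, under the Strong Exponential Time Hypothesis (SETH) and for polynomially related arities, this exponent is optimal even for a very weak approximation. Suppose that all labels are given and that one semijoin fits them all. Then no algorithm running in time $n^{(1-\varepsilon)m}$ times a polynomial can always find a classifier that is right on 51% of $R$. This holds even if the classifier may be any Boolean combination of constant-free conjunctive queries that mention $P$ at most $|R|^{0.99}$ times. With $|R|$ mentions, a perfect fit takes polynomial time.

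Under the same assumptions, the exponent is also optimal for testing informativeness and minimality with positive examples only. Finally, we show unconditionally that such examples can have $n^m$ inequivalent minimal predicates when $n$ is a power of two.

## 1. INTRODUCTION

A user who cannot write a query can often recognize its answers. Bonifati, Ciucanu, and Staworko [5] built a framework for join inference on this observation. The system shows tuples, the user labels them, and the system looks for equalities between attributes that explain the labels. For equijoins, each reasoning step takes polynomial time. For semijoins, deciding whether an explanation exists is already NP-complete [5, Theorem 6.1].

To see the difficulty, consider a clerk who filters shipments using a list of depots (Figure 1).

| *Shipment* | *From* | *To* |
|---|---|---|
| $t_1$ | Lyon | Nice |
| $t_2$ | Lyon | Metz |
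| $t_3$ | Metz | Nice |

| *Depot* | *City* |
|---|---|
| $t'_1$ | Lyon |
| $t'_2$ | Nice |

Figure 1: Shipments and depots.

The clerk labels $t_1$ as positive, without saying which depot makes it relevant. The predicate *From = City* explains this label and selects $\{t_1,t_2\}$. The predicate *To = City* also explains it and selects $\{t_1,t_3\}$. Their conjunction selects nothing, so the system has to choose between them. With more attributes, such choices multiply.

NP-completeness leaves much room for progress. An algorithm might skip most of the choices. A heuristic might accept some errors, or return a decision tree over many queries in place of one semijoin. We show that, under SETH, none of these relaxations improves the worst-case exponent. For arities $n$ and $m$ and an instance $I$, our *main contributions* are the following.

- We check consistency in time $(n+1)^m|I|^{O(1)}$, although there are $2^{nm}$ predicates (Theorem 3.2).
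- Under SETH and for polynomially related arities, we rule out time $n^{(1-\varepsilon)m}|I|^{O(1)}$ for finding a Boolean combination of conjunctive queries that beats memorization by a factor $|R|^\varepsilon$ (Theorem 5.2). The bound applies however many questions are asked.
- Assuming only $\mathrm{NP}\ne\mathrm{RP}$, we rule out polynomial time for the same task (Theorem 5.4).
- We answer the two questions about positive examples raised in [5, Section 7]. Under SETH, informativeness and minimality still require the full exponent (Theorem 6.2), and minimal predicates are far from unique (Proposition 6.3).

In the instances behind Theorem 5.2, $|R|$ is a small power of $n$ and $|P|$ is exponential in $m$. In those behind Theorem 5.4, both are polynomial in the arities. For exact consistency with $n=m$, we also obtain the optimal exponent on instances of polynomial size (Proposition 6.4).

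Section 2 fixes notation and Section 3 gives the upper bounds. Section 4 develops the construction behind the lower bounds. Sections 5 and 6 apply it to approximate and exact inference, and Section 7 lists open questions.

### Related work

The closest work is [5] and its journal version [6], which also treats disjunctive predicates. Weiss and Cohen [15] classify the complexity of fitting select-project-join queries to examples. These works separate tractable from intractable cases. We know of no earlier result that determines the exponent of semijoin inference.

Ten Cate et al. [14] show that conjunctive queries are not efficiently PAC learnable unless NP = RP. Cohen [7] proves hardness of prediction under cryptographic assumptions. There the schema is fixed and the goal has many atoms, whereas here the goal has two atoms and the arities grow. Kimelfeld and Ré [12] study classifiers whose features are conjunctive queries. Bläsius et al. [4] prove that detecting inclusion dependencies, a close relative of our problem, is W[3]-complete in the size of the dependency.

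Lokshtanov et al. [13] and Cygan et al. [8] prove lower bounds of the form $k^{\Omega(k)}$ under the Exponential Time Hypothesis, with an unspecified constant in the exponent. From [8] we take the idea of guessing preimage sizes to turn a map into a bijection.

Our gap follows the distributed PCP method of Abboud et al. [2], which rests on a protocol of Aaronson and Wigderson [1]. One enumerates short polynomial certificates and checks them at random points. Karthik et al. [11] extended the method to a fixed number of players and obtained tight exponents under SETH. Their messages grow with the number of players. We need a protocol for $m=n^{\Theta(1)}$ players who hold only $\log n$ bits each and must all use the same hash function. Section 5.1 supplies one, and Section 4 makes its soundness hold against all conjunctive queries.

## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. As in [5], $R$ has attributes $A_1,\dots,A_n$ and $P$ has attributes $B_1,\dots,B_m$. An instance $I$ consists of two nonempty relations, and $|I|$ is the length of its encoding. A *predicate* $\theta$ is a set of pairs $(A_i,B_j)$. Its *result* is
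$$R\ltimes_\theta P=\{t\in R\mid \exists t'\in P.\ \forall (A_i,B_j)\in\theta.\ t[A_i]=t'[B_j]\}.$$
We say that $\theta$ *selects* these tuples $t$, and we call $t'$ a *witness*. Adding pairs to $\theta$ can only shrink its result.

A *sample* $S$ labels some tuples of $R$ as positive ($S_+$) or negative ($S_-$). It is *complete* if it labels all of $R$. It is *consistent* if some predicate selects all of $S_+$ and none of $S_-$. A tuple is *informative* if both ways of adding it to $S$ give consistent samples.

A predicate selecting all of $S_+$ is *minimal* if no predicate selecting all of $S_+$ has a strictly smaller result under inclusion. This is our reading of the notion mentioned in [5, Section 7].

A *conjunctive query* (CQ) is a finite set of $R$-atoms and $P$-atoms over variables and constants, with one designated $R$-atom. It selects $t\in R$ if some homomorphism into $I$, fixing the constants, sends the designated atom to $t$. A semijoin is expressed by a CQ with one $R$-atom, one $P$-atom, and no constants.

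We use SETH [9] in the following form, which is equivalent by the sparsification lemma [10].

> **SETH.** For every $\delta>0$ there are integers $q,\Delta$ such that satisfiability of $q$-CNF formulas with $N$ variables and at most $\Delta N$ clauses cannot be decided in time $O(2^{(1-\delta)N})$.

Algorithms are deterministic unless we say otherwise.

## 3. INFERENCE OF SEMIJOINS

### 3.1 Consistency checking

A positive example hides its witness, but it shows its own values. We use this to shrink the search space. Write $i\sim i'$ if $t[A_i]=t[A_{i'}]$ for all $t\in S_+$. For $f:[m]\to\{0,\dots,n\}$, let
$$\hat\theta_f=\{(A_i,B_j)\mid f(j)\neq 0\text{ and } i\sim f(j)\}.$$

**Lemma 3.1** *If $\theta$ selects all of $S_+$, then some $\hat\theta_f\supseteq\theta$ selects all of $S_+$.*

*Proof.* Let $f(j)$ be any $i$ with $(A_i,B_j)\in\theta$, or 0 if there is none. Take $t\in S_+$ and a witness $t'$ for $\theta$. If $(A_i,B_j)\in\theta$, then $t[A_i]=t'[B_j]=t[A_{f(j)}]$. This holds for every $t\in S_+$, so $\theta\subseteq\hat\theta_f$. If $(A_i,B_j)\in\hat\theta_f$, then $t[A_i]=t[A_{f(j)}]=t'[B_j]$. Hence $t'$ is also a witness for $\hat\theta_f$. ▫

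**Theorem 3.2** *Consistency, informativeness, and minimality can be decided in time $(n+1)^m|I|^{O(1)}$. A consistent predicate, if there is one, can be found in the same time. The minimal predicates have at most $(n+1)^m$ distinct results.*

*Proof.* Replacing $\theta$ by the predicate of Lemma 3.1 keeps $S_+$ selected and does not enlarge the result. It therefore suffices to try all $\hat\theta_f$, both when looking for a consistent predicate and when looking for a smaller result. Every minimal result is the result of some $\hat\theta_f$. Informativeness takes two consistency checks. ▫

In particular, the interactive loop of [5], which asks about informative tuples until none is left, can be run for semijoins within this time.

### 3.2 Useful classifiers

We now define a much weaker goal. A *classifier* $H$ is a list of CQs together with an arbitrary Boolean function. It labels $t$ by applying the function to the answers of the CQs on $t$. Let $\mathit{size}(H)$ be the total number of $P$-atoms and distinct constants in the list, or 1 if there are none. We do not charge for the $R$-atoms or the Boolean function.

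On a complete sample, the *advantage* $\mathit{adv}(H)$ is the number of correctly labeled tuples minus the number of wrongly labeled ones. For $0\le\varepsilon\le1$, we call $H$ *$\varepsilon$-useful* if
$$\mathit{adv}(H)\ \ge\ \mathit{size}(H)\cdot|R|^{\varepsilon}.$$

A consistent semijoin has size 1 and advantage $|R|$, so it is 1-useful. A classifier of size at most $|R|^{0.99}$ and accuracy 51% is $0.005$-useful once $R$ is large. The value $\varepsilon=0$ corresponds to memorizing the sample, as in the following standard argument for disjunctions (cf. [6]).

**Proposition 3.3** *Given a consistent complete sample, a classifier with no errors and size at most $|R|$ can be found in polynomial time. In particular, it is 0-useful.*

*Proof.* Let $T(t,t')=\{(A_i,B_j)\mid t[A_i]=t'[B_j]\}$. For each $t\in S_+$, find $t'\in P$ such that $T(t,t')$ selects no negative example. Such a tuple exists: if $t'$ is a witness of $t$ for a consistent $\theta$, then $T(t,t')\supseteq\theta$. Return the union of these semijoins. ▫

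## 4. TWIN TUPLES

In this section, we build instances in which each positive tuple has a negative twin. A CQ can tell two twins apart only by naming one of their values or by containing an atom that passes a prescribed test.

### 4.1 Systems of tests

Fix a finite alphabet $\Sigma$ and a symbol $\bot\notin\Sigma$. A *test* $\tau=(J,h,V)$ consists of a nonempty set $J\subseteq[m]$, a *hash* $h:[n]\to\Sigma\cup\{\bot\}$, and a set $V\subseteq\Sigma^J$. A map $f:[m]\to[n]$ *passes* $\tau$ if $(h(f(j)))_{j\in J}\in V$.

A *system* $\mathcal T$ is a finite indexed family of tests. A *solution* is a map $f$ that passes every test $(J,h,V)$ of $\mathcal T$ and also satisfies $h(f(j))=\bot$ for all $j\notin J$.

Given a test, consider the vectors $w\in(\Sigma\cup\{\bot\})^m$ that equal $\bot$ outside $J$. Such a vector is *incomplete* if $w_j=\bot$ for some $j\in J$. It is *accepted* if $w|_J\in V$. No vector is both.

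For a sign $\alpha\in\{+,-\}$, let $\langle w\rangle_{\tau,\alpha}$ be the tuple obtained by replacing each entry $\sigma$ of $w$ with the value $(\tau,\alpha,\sigma)$. We call $(\tau,\alpha)$ the *tag* of these values. For each test $\tau=(J,h,V)$, the instance $I(\mathcal T)$ contains:

- in $R$, the *twins* $t_{\tau,\alpha}=\langle h(1),\dots,h(n)\rangle_{\tau,\alpha}$ for both signs $\alpha$;
- in $P$, the tuples $\langle w\rangle_{\tau,+}$ and $\langle w\rangle_{\tau,-}$ for every incomplete $w$;
- in $P$, the tuple $\langle w\rangle_{\tau,+}$ for every accepted $w$.

The complete sample $S(\mathcal T)$ gives $t_{\tau,\alpha}$ the label $\alpha$. Thus $|R|=2|\mathcal T|$, and each test contributes at most $2(|\Sigma|+1)^{|J|}$ tuples to $P$.

**Example 4.1** Take $n=m=2$ and one test with $\Sigma=\{0,1\}$, $J=\{1,2\}$, $h(1)=0$, $h(2)=1$, and $V=\{(0,1)\}$. The twins are two copies of $(0,1)$. Under both tags, $P$ contains the five vectors with a $\bot$. Under the positive tag it also contains $(0,1)$. The predicate $\{(A_1,B_1)\}$ selects both twins, and $\{(A_2,B_1),(A_1,B_2)\}$ selects neither. The predicate $\{(A_1,B_1),(A_2,B_2)\}$ selects only the positive twin. ▫

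For $f:[m]\to[n]$, let $\theta_f=\{(A_{f(j)},B_j)\mid j\in[m]\}$.

**Lemma 4.2** *If $f$ is a solution of $\mathcal T$, then $\theta_f$ is consistent with $S(\mathcal T)$.*

*Proof.* The only possible witness of $t_{\tau,\alpha}$ is $\langle h(f(1)),\dots,h(f(m))\rangle_{\tau,\alpha}$. The underlying vector is accepted, so this tuple belongs to $P$ exactly when $\alpha=+$. ▫

### 4.2 Decoding a classifier

With each $P$-atom $\psi=P(y_1,\dots,y_m)$ of a CQ $Q$ we associate a map $f_\psi:[m]\to[n]$. If $y_j$ is a variable that occurs in an $R$-atom of $Q$, we fix one such occurrence and let $f_\psi(j)$ be its position within that atom. Otherwise we let $f_\psi(j)=1$. This map depends only on $Q$.

**Lemma 4.3** *Let $\tau$ be a test and $Q$ a CQ. Suppose that no constant of $Q$ has tag $(\tau,+)$ or $(\tau,-)$, and that no map $f_\psi$ of $Q$ passes $\tau$. Then $Q$ selects $t_{\tau,+}$ iff it selects $t_{\tau,-}$.*

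*Proof.* For the *if* part, send every value $(\tau,-,\sigma)$ to $(\tau,+,\sigma)$ and fix all other values. This is a homomorphism from the instance to itself. It fixes the constants of $Q$ and sends $t_{\tau,-}$ to $t_{\tau,+}$.

For the *only if* part, let $\tau=(J,h,V)$, and let $g$ be a homomorphism by which $Q$ selects $t_{\tau,+}$. For each variable $y$ with $g(y)=(\tau,+,\sigma)$, define
$$g'(y)=\begin{cases}(\tau,-,\sigma)&\text{if $y$ occurs in an $R$-atom of $Q$,}\\ (\tau,-,\bot)&\text{otherwise.}\end{cases}$$
Let $g'$ agree with $g$ elsewhere.

All entries of a tuple share one tag. Hence only the atoms that $g$ sends to tuples tagged $(\tau,+)$ are affected, and these atoms contain no constants.

*Case 1.* Take an affected $R$-atom. The map $g$ sends it to $t_{\tau,+}$, the only tuple of $R$ with that tag. So $g'$ sends it to $t_{\tau,-}$. This applies in particular to the designated atom.

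*Case 2.* Take an affected atom $\psi=P(y_1,\dots,y_m)$, sent by $g$ to $\langle w\rangle_{\tau,+}$. Then $g'$ sends it to $\langle w'\rangle_{\tau,-}$, where $w'$ arises from $w$ by changing some entries to $\bot$. We claim that $w'$ is incomplete, so that this tuple is in $P$.

Suppose not. Then for every $j\in J$ we have $w_j\ne\bot$, and $y_j$ occurs in an $R$-atom. Since $w$ is not incomplete, it is accepted. For $j\in J$, take the $R$-atom in which $y_j$ occurs at position $f_\psi(j)$. Its image under $g$ has tag $(\tau,+)$, so that image is $t_{\tau,+}$. Hence $w_j=h(f_\psi(j))$ for all $j\in J$. This means that $f_\psi$ passes $\tau$, a contradiction.

Thus $g'$ is a homomorphism, and $Q$ selects $t_{\tau,-}$. ▫

We can now state the main result of this section.

**Theorem 4.4** *Let $d\ge1$. If $\mathit{adv}(H)>2d\cdot\mathit{size}(H)$ on $S(\mathcal T)$, then $f_\psi$ passes more than $d$ tests for some $P$-atom $\psi$ of $H$.*

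*Proof.* A pair of twins contributes 0 to the advantage if $H$ gives them the same label, and at most 2 otherwise. By Lemma 4.3, different labels require a constant tagged with their test, or an atom whose map passes it. Each constant accounts for at most one test. If each atom accounted for at most $d$ tests, the advantage would be at most $2d\cdot\mathit{size}(H)$. ▫

## 5. INTRACTABILITY OF APPROXIMATE INFERENCE

### 5.1 Tests for a sparse formula

A map $f:[m]\to[n]$ holds about $m\log n$ bits, and an optimal exponent requires that we use almost all of them for variables. A test can see only a small fraction of these bits, since $P$ must list everything it might see. Nevertheless, almost every test has to notice a single false clause.

Let $b=\lfloor\log n\rfloor\ge2$, and let $\mathit{bit}_a(i)$ be the binary digit of $i$ of weight $2^a$. Let $\varphi$ be a formula with $M$ clauses over the variables $x_{j,a}$, where $j\in[m]$ and $0\le a<b$. Repeating literals if needed, we assume that each clause has exactly $q$ literals. A map $f$ defines the assignment
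$$x^f_{j,a}=\mathit{bit}_a(f(j)),$$
and every assignment arises in this way.

Fix a prime $p$ and put $D=2b^q$. Split the clauses into $\lceil M/(p-1)\rceil$ *batches* of at most $p-1$ clauses each. All polynomials below are over $\mathbb F_p$. Let
$$X_i(z)=\sum_{a<b}\mathit{bit}_a(i)\,z^a,\qquad U(z)=\sum_{a<b}z^a .$$

For a literal $\ell$ on the variable $x_{j,a}$, put $F^f_\ell=X_{f(j)}$ if $\ell$ is negative and $F^f_\ell=U-X_{f(j)}$ if $\ell$ is positive. The coefficient of $z^a$ in $F^f_\ell$ is 1 if $x^f$ falsifies $\ell$, and 0 otherwise.

Take a clause $C=\ell_0\vee\dots\vee\ell_{q-1}$, where $\ell_u$ is on the variable $x_{j_u,a_u}$. Put $e(C)=\sum_u a_ub^u$, which is less than $b^q$. For clauses $C$ and batches $\beta$, define
$$Y^f_C(z)=z^{\,b^q-e(C)}\prod_{u=0}^{q-1}F^f_{\ell_u}\!\big(z^{b^u}\big),\qquad Y^f_\beta=\sum_{C\in\beta}Y^f_C. \tag{1}$$

These polynomials have degree less than $D$. Expansions in base $b$ are unique, so the coefficient of $z^{e(C)}$ in the product is the product of the coefficients of $z^{a_u}$ in $F^f_{\ell_u}$. Hence the coefficient of $z^{b^q}$ in $Y^f_\beta$ is the number of false clauses of $\beta$, modulo $p$. A batch has fewer than $p$ clauses, and therefore
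$$x^f\text{ satisfies all of }\beta\iff\text{the coefficient of }z^{b^q}\text{ in }Y^f_\beta\text{ is }0. \tag{2}$$

A *certificate* $W$ assigns to each batch $\beta$ a polynomial $W_\beta$ of degree less than $D$ whose coefficient of $z^{b^q}$ is 0. There are at most $p^{D\lceil M/(p-1)\rceil}$ certificates.

The system $\mathcal T_W$ has alphabet $\mathbb F_p^q$ and one test $([m],h_r,V_r)$ for each $r\in\mathbb F_p$. Its hash is
$$h_r(i)=\big(X_i(r),\,X_i(r^{b}),\,\dots,\,X_i(r^{b^{q-1}})\big).$$
By (1), $Y^f_\beta(r)$ is given by an explicit expression in $h_r(f(1)),\dots,h_r(f(m))$. Let $V_r$ consist of the vectors in $(\mathbb F_p^q)^m$ on which this expression equals $W_\beta(r)$ for every batch $\beta$. Membership in $V_r$ is decidable in polynomial time. Moreover, $f$ passes test $r$ iff $Y^f_\beta(r)=W_\beta(r)$ for all $\beta$.

**Lemma 5.1** *If $x^f$ satisfies $\varphi$, then $f$ is a solution of $\mathcal T_W$ for some certificate $W$. Otherwise, for every certificate $W$, the map $f$ passes fewer than $D$ tests of $\mathcal T_W$.*

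*Proof.* In the first case, take $W_\beta=Y^f_\beta$, which is a certificate by (2). In the second case, take a batch $\beta$ with a false clause. By (2), $Y^f_\beta-W_\beta$ is a nonzero polynomial of degree less than $D$. If $f$ passes test $r$, then $r$ is one of its roots. ▫

### 5.2 The optimal exponent

**Theorem 5.2** *Assume SETH. Let $0<\varepsilon<1$ and $c\ge1$, and let $\gamma>0$ be rational. No algorithm running in time $O(n^{(1-\varepsilon)m}|I|^c)$ finds an $\varepsilon$-useful classifier for every consistent complete sample.*

*For some $\eta>0$, this remains true if the algorithm only has to succeed when $n=\lceil m^\gamma\rceil$, $m$ is sufficiently large, $|R|\ge n^\eta$, and exactly half of the labels are positive.*

*Proof.* Suppose that $\mathcal A$ is such an algorithm. Take $q,\Delta$ from SETH for $\delta=\varepsilon/2$, and let $\eta=1/\lceil 4cq/\varepsilon\rceil$. Let $\varphi$ be a $q$-CNF formula with $N$ variables and $M\le\Delta N$ clauses. Asymptotics refer to $N\to\infty$.

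Choose the least $m$ such that $n=\lceil m^\gamma\rceil$ and $b=\lfloor\log n\rfloor$ satisfy $mb\ge N$, and pad $\varphi$ with unused variables. Then $m\log n=(1+o(1))N$ and $b=\Theta(\log N)$. Choose a prime $p$ with $n^\eta\le p\le2\lceil n^\eta\rceil$. Thus $p=N^{\Theta(1)}$, while $D=2b^q$ is polylogarithmic in $N$.

For every certificate $W$, build $I(\mathcal T_W)$ and $S(\mathcal T_W)$. Run $\mathcal A$ on them, stopping it at its time bound. If it returns a classifier of size at most $|R|$, check for each $P$-atom $\psi$ whether $x^{f_\psi}$ satisfies $\varphi$. Accept iff some check succeeds.

*Correctness.* We accept only satisfiable formulas. Conversely, let $\varphi$ be satisfiable. By Lemmas 5.1 and 4.2, $S(\mathcal T_W)$ is consistent for some $W$. On this input $\mathcal A$ returns an $\varepsilon$-useful classifier $H$, whose size is necessarily at most $|R|=2p$. For large $N$,
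$$\mathit{adv}(H)\ge(2p)^\varepsilon\,\mathit{size}(H)>2D\cdot\mathit{size}(H).$$
By Theorem 4.4, some $f_\psi$ passes more than $D$ tests. By Lemma 5.1, $x^{f_\psi}$ satisfies $\varphi$.

*Running time.* The logarithm of the number of certificates is at most
$$D\Big(\frac{\Delta N}{p-1}+1\Big)\log p=o(N).$$
Each relation $P$ has at most $2p(p^q+1)^m$ tuples. So both $|I|$ and the time to build $I$ are at most $n^{(q\eta+o(1))m}$. Decoding takes $N^{O(1)}$ scans of the output of $\mathcal A$. The total time is at most
$$2^{o(N)}\cdot n^{(1-\varepsilon+cq\eta+o(1))m}\le 2^{(1-3\varepsilon/4+o(1))N}.$$
This is $O(2^{(1-\varepsilon/2)N})$, contradicting the choice of $q$ and $\Delta$. ▫

A complete sample lets us simulate the user. The theorem therefore bounds the total running time of every interactive strategy that ends with an $\varepsilon$-useful classifier. Under SETH, both of its thresholds are sharp: time $(n+1)^m|I|^{O(1)}$ yields a 1-useful classifier, and polynomial time yields a 0-useful one.

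The same tests apply to inclusion dependencies with an unknown correspondence between columns.

**Corollary 5.3** *Assume SETH, and let $0<\varepsilon<1$ and $c\ge1$. Consider instances with $n=m=k$ in which some permutation of the columns sends every tuple of $R$ into $P$. No algorithm running in time $O(k^{(1-\varepsilon)k}|I|^c)$ always finds a permutation that sends at least $|R|^\varepsilon$ tuples into $P$.*

*Proof.* Every $f:[k]\to[k]$ equals $\lambda\circ\pi$ for a nondecreasing map $\lambda$ and a permutation $\pi$. There are at most $4^k$ such maps $\lambda$. In the previous proof with $\gamma=1$, enumerate $\lambda$ along with $W$, at the cost of a factor $4^k=2^{o(N)}$. Replace each $h_r$ by $h_r\circ\lambda$ and delete the negative twins.

The tuple $(t_{r,+}[A_{\pi(j)}])_{j\in[k]}$ is then in $P$ iff $\lambda\circ\pi$ passes the original test $r$. If $\varphi$ is satisfiable, some pair $(W,\lambda)$ meets the promise. For the permutation $\pi$ returned on that input, $\lambda\circ\pi$ passes at least $p^\varepsilon\ge D$ tests. By Lemma 5.1, it encodes a satisfying assignment. ▫

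### 5.3 Polynomial time

To exclude polynomial time alone, a weaker assumption suffices. We use the PCP theorem [3] in the following form. For some $\kappa>0$, there is a polynomial-time reduction from SAT to 3-CNF formulas that preserves satisfiability and sends unsatisfiable inputs to formulas in which every assignment falsifies at least a fraction $\kappa$ of the clauses. We amplify this gap by random sampling, as in [16].

**Theorem 5.4** *Let $0<\varepsilon<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds an $\varepsilon$-useful classifier with probability at least $2/3$ for every consistent complete sample.*

*Proof.* Let $\varphi$ be an output of the reduction, with variables $x_1,\dots,x_m$ and $m\ge5$. Call an assignment *bad* if it falsifies at least a fraction $\kappa$ of the clauses. Put $n=2m$ and identify $[n]$ with $[m]\times\{0,1\}$. A map $f$ now encodes the assignment that gives $x_j$ the second component of $f(j)$.

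Let $K=(2m)^{\lceil1/\varepsilon\rceil}$ and $L=\lceil(\ln K)/\kappa\rceil$. Build $K$ independent tests over $\Sigma=\{0,1\}$ as follows. Draw $L$ clauses independently and uniformly. Let $J$ index their variables, and let $V$ consist of the assignments to these variables that satisfy all $L$ clauses. Put $h(j,\sigma)=\sigma$ for $j\in J$ and $h(j,\sigma)=\bot$ otherwise. Then $|P|\le2K\cdot3^{3L}$, so the instance has polynomial size.

Run the assumed algorithm for its time bound, and accept iff some $f_\psi$ encodes an assignment that is not bad. We never accept an unsatisfiable input.

Now let $x$ satisfy $\varphi$. Then $j\mapsto(j,x_j)$ is a solution, so the sample is consistent. A fixed bad assignment satisfies the clauses of a test with probability at most $(1-\kappa)^L\le1/K$. It does so for $m$ or more tests with probability at most $\binom Km K^{-m}\le1/m!$. Hence, with probability at least $1-2^m/m!\ge2/3$, no map that encodes a bad assignment passes $m$ tests.

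Since $|R|^\varepsilon>2m$, Theorem 4.4 shows that an $\varepsilon$-useful classifier has an atom whose map passes more than $m$ tests. We thus accept with probability at least $4/9$, and repetition puts SAT in RP. ▫

## 6. INTRACTABILITY OF EXACT INFERENCE

### 6.1 Positive examples

Bonifati et al. [5, Section 7] ask whether positive examples alone make inference easier. They report an early indication that minimality is coNP-complete, and they leave open whether minimal predicates are unique.

Call a system *plain* if each of its tests has $J=[m]$ and a hash that avoids $\bot$. The systems $\mathcal T_W$ are plain.

**Lemma 6.1** *In the instance of a plain system, $\theta_f$ selects exactly the tuples $t_{\tau,+}$ such that $f$ passes $\tau$. Moreover, if $\theta$ selects some positive tuple but not its twin, then $\theta\supseteq\theta_f$ for some $f$.*

*Proof.* The vector $(h(f(j)))_{j\in[m]}$ is never incomplete, so the first claim follows as in Lemma 4.2.

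For the second claim, let $\theta$ select $t_{\tau,+}$ but not $t_{\tau,-}$. Then $\theta\ne\varnothing$, so a witness of $t_{\tau,+}$ has the form $\langle w\rangle_{\tau,+}$. Suppose that $\theta$ does not mention some $B_j$. Changing $w_j$ to $\bot$ gives an incomplete vector $w'$, and $\langle w'\rangle_{\tau,-}$ is a witness of $t_{\tau,-}$. This is a contradiction, so $\theta$ mentions every $B_j$. ▫

**Theorem 6.2** *Assume SETH, and let $\varepsilon,c,\gamma$ be as in Theorem 5.2. On instances with $n=\lceil m^\gamma\rceil$, none of the following can be decided in time $O(n^{(1-\varepsilon)m}|I|^c)$:*

1. *consistency of a sample with a single negative example;*
2. *informativeness of a tuple, given only positive examples;*
3. *minimality of a predicate, given only positive examples.*

*Proof.* In $I(\mathcal T_W)$, label all positive twins and nothing else. Fix a negative twin $t$. The predicate $\varnothing$ selects all of $R$.

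If $\mathcal T_W$ has a solution $f$, then $\theta_f$ selects exactly $S_+$. Hence labeling $t$ as negative is consistent, $t$ is informative, and $\varnothing$ is not minimal.

Conversely, each of these three statements gives a predicate $\theta$ that selects all of $S_+$ and omits some negative twin. By Lemma 6.1, $\theta\supseteq\theta_f$ for some $f$. Then $\theta_f$ also selects all of $S_+$, so $f$ is a solution.

Each of the three problems therefore decides whether $\mathcal T_W$ has a solution. For $p\ge D$, Lemma 5.1 says that this happens for some $W$ iff $\varphi$ is satisfiable. The parameters and time analysis of Theorem 5.2 complete the proof. ▫

Figure 1 already has two minimal results for $S_+=\{t_1\}$. In general, their number comes close to the bound of Theorem 3.2.

**Proposition 6.3** *For every $m\ge1$ and $n=2^b\ge2$, some instance and $b$ positive examples have $n^m$ minimal predicates with pairwise incomparable results.*

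*Proof.* We use a plain system over $\{0,1\}$. For each $a<b$, take a test $\tau_a$ with hash $\mathit{bit}_a$ and $V=\{0,1\}^m$. For each $a<b$, $j\in[m]$, and $\sigma\in\{0,1\}$, take a test with the same hash and $V=\{w\mid w_j=\sigma\}$. Let $S_+=\{t_{\tau_a,+}\mid a<b\}$.

By Lemma 6.1, every $\theta_f$ selects all of $S_+$. Two distinct maps differ in some bit of some value, so the tests of the second kind make their results incomparable.

Suppose that $\theta$ selects all of $S_+$ and that its result is contained in that of $\theta_f$. Then $\theta$ selects no negative twin, so $\theta\supseteq\theta_{f'}$ for some $f'$. It cannot contain both $(A_i,B_j)$ and $(A_{i'},B_j)$ with $i\ne i'$, since $i$ and $i'$ differ in some bit $a<b$ and $t_{\tau_a,+}$ would have no witness. Thus $\theta=\theta_{f'}$, and incomparability gives $f'=f$. ▫

These predicates are also $\subseteq$-maximal among those selecting $S_+$. Uniqueness therefore fails as well if "minimal" is read as "most specific."

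### 6.2 Instances with few tuples

For exact inference, the lower bound does not depend on an exponentially large $P$.

**Proposition 6.4** *Assume SETH. For every $0<\varepsilon<1$ there is $d$ such that consistency cannot be decided in time $O(k^{(1-\varepsilon)k})$ on instances with $n=m=k$ and $|I|\le k^d$.*

*Proof.* Take $q$, $\varphi$, and $k=m=n$ as in Theorem 5.2 with $\gamma=1$. The variables are $x_{i,a}$ with $i\in[k]$. For each nondecreasing $\lambda:[k]\to[k]$, build an instance from the following gadgets, each using its own copy of the values.

- For each $i$, add a negative tuple with 1 at $A_i$ and 0 elsewhere. Add the all-zero tuple to $P$.
- For each clause $C$, let $E_C$ be the set of first indices of its variables. Add a positive tuple with value $i$ at $A_i$ for $i\in E_C$ and 0 elsewhere. Then consider each injection $\mu:E_C\to[k]$ for which $x_{i,a}=\mathit{bit}_a(\lambda(\mu(i)))$ satisfies $C$. Add to $P$ the tuple with value $i$ at $B_{\mu(i)}$ for $i\in E_C$ and 0 elsewhere.

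If $x^f$ satisfies $\varphi$, write $f=\lambda\circ\pi$ with $\lambda$ nondecreasing and $\pi$ a permutation. In the instance for $\lambda$, the predicate $\{(A_i,B_{\pi(i)})\mid i\in[k]\}$ rejects all negative tuples. It selects the tuple of each clause $C$ through $\mu=\pi|_{E_C}$.

Conversely, let $\theta$ be consistent for some $\lambda$. It rejects the $i$-th negative tuple, so it contains a pair $(A_i,B_{\pi(i)})$ for some $\pi(i)$. In particular $\theta\neq\varnothing$, so every witness lies in the gadget of its tuple. The witness for $C$ has value $i$ at $B_{\pi(i)}$ for all $i\in E_C$, so it comes from $\mu=\pi|_{E_C}$. Hence $x^{\lambda\circ\pi}$ satisfies every clause.

There are at most $4^k$ instances, each of size at most $k^{q+3}$ for large $k$. With $d=q+3$, the assumed algorithm would decide $\varphi$ in time $2^{(1-\varepsilon+o(1))N}$, contradicting SETH. ▫

## 7. CONCLUSIONS AND FUTURE WORK

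Under SETH and for polynomially related arities, the dependence of semijoin inference on the schema is $n^m$, up to an arbitrarily small loss in the exponent. The exponent does not drop if the user labels every tuple, if almost half of the labels may be predicted wrongly, or if the answer may combine $|R|^{0.99}$ semijoins. It also does not drop for informativeness or minimality with positive examples only.

We leave two questions open. First, $|R|$ is only a small power of $n$ in Theorem 5.2, and we do not know whether the optimal exponent persists against classifiers of size superpolynomial in the arities. Second, Lemma 4.3 relies on homomorphisms. It says nothing about features with inequalities or nested negation, and a tight bound for those would need a different construction.

## 8. REFERENCES

[1] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 1(1), 2009.

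[2] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[4] T. Bläsius, T. Friedrich, and M. Schirneck. The complexity of dependency detection and discovery in relational databases. *Theor. Comput. Sci.*, 900, 2022.

[5] A. Bonifati, R. Ciucanu, and S. Staworko. Interactive inference of join queries. In *EDBT*, 2014.

[6] A. Bonifati, R. Ciucanu, and S. Staworko. Learning join queries from user examples. *ACM Trans. Database Syst.*, 40(4), 2016.

[7] W. W. Cohen. The dual DFA learning problem: Hardness results for programming by demonstration and learning first-order representations. In *COLT*, 1996.

[8] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM*, 64(3), 2017.

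[9] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[11] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 66(5), 2019.

[12] B. Kimelfeld and C. Ré. A relational framework for classifier engineering. In *PODS*, 2017.

[13] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 47(3), 2018.

[14] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Inf. Process. Lett.*, 183, 2024.

[15] Y. Y. Weiss and S. Cohen. Reverse engineering SPJ-queries from examples. In *PODS*, 2017.

[16] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6), 1996.
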